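# The Shadow Vertex Algorithm under Sparse Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many entries of a linear program must be disturbed before the shadow vertex algorithm becomes fast. Take any program with $n\ge3$ variables, $m\ge n$ restrictions and data in $[-1,1]$. Add independent symmetric noise, bounded by 1 and with density at most $1/\sigma$, to the right side and to the objective, but to each matrix entry only with probability $k/n$.

We prove that $k\ge 25\ln(16mn/\delta)$ suffices. With probability at least $1-\delta$, a shadow vertex method with random start vectors solves the perturbed program exactly, in a number of pivot steps polynomial in $m$, $1/\sigma$ and $1/\delta$. The main step is a polynomial bound for the condition of the system $Ax\le0$ under such sparse noise.

Examples show that the polynomial bound on shadow paths fails if $k=o(\log n)$, if $k$ is logarithmic and the right side is not perturbed, or if the noise in the matrix is confined to its nonzero entries.

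## Introduction

The programs studied here are

$$\max\ v^Tx\quad\text{s.t.}\quad a_1^Tx\le b_1,\dots,a_m^Tx\le b_m,\qquad x\in\mathbf R^n,\quad m\ge n\ge3.$$

We write $A$ for the matrix with rows $a_i^T$, $X$ for the feasible region, and $u$ for the start vector of the algorithm.

Borgwardt [5] proved that the shadow vertex algorithm is polynomial on average under rotational symmetry. Borgwardt and Joas [6] wanted to carry the probabilistic analysis over to degenerate problems. They regarded linear dependence among the restriction vectors alone as harmless, showed that other degeneracies can produce cycles, and left the choice of a suitable perturbation open.

Spielman and Teng [14] proved that Gaussian noise in every entry of $A$ and $b$ gives a polynomial expected number of steps. Bach and Huiberts [3] obtained the optimal dependence on the noise level. But such noise makes every matrix dense, while programs in applications are sparse. Spielman and Teng therefore proposed to disturb only the nonzero entries. Bach, Black, Huiberts and Kafer [2] observe that Bland's rule stays exponential in that model, and that no other sparse model of smoothed analysis has been proposed. Their own bounds, like the shadow bound of Kelner and Spielman [11], need no noise in $A$. They depend instead on the size of the feasible region, which can be exponential.

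We use the following model. Let $\gamma$ be a symmetric random variable with values in $[-1,1]$ and density at most $1/\sigma$, where $0<\sigma\le1$. For arbitrary real $\bar a_{ij},\bar b_i,\bar v_j\in[-1,1]$ put

$$a_{ij}=\bar a_{ij}+\chi_{ij}\gamma_{ij},\qquad b_i=\bar b_i+\gamma_i,\qquad v_j=\bar v_j+\gamma_j'. \tag{0.1}$$

The $\gamma$'s are copies of $\gamma$. Each $\chi_{ij}$ equals 1 with probability $p=k/n\le1$, and 0 otherwise. All these variables are independent. So a row acquires at most $k$ new nonzero entries on average. For sparse data, many sets of $n$ rows may remain linearly dependent.

Our main result is that $k$ of order $\log m$ suffices for a polynomial number of steps with high probability (Theorems 2 and 3). We do not bound the expectation, and we do not optimize the degree of the polynomial.

The central estimate is Theorem 1. It shows that the origin is unlikely to be very close to the boundary of the convex hull of $a_1,\dots,a_m$. Up to polynomial factors, this distance is the reciprocal of Renegar's condition number [12] for $Ax\le0$. Dunagan, Spielman and Teng [8] estimated it under dense Gaussian noise. Sparse noise has been studied for singular values, where the bounds of Shah, Srivastava and Zeng [13] carry an exponent of order $\log n/\log k$; see also [7]. For inequality systems we obtain a constant exponent. The reason is strict complementarity: a primal or a dual certificate must have many large entries, and it cannot avoid the noise.

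Part 1 counts pivot steps inside a cube. Part 2 classifies the restriction matrices and isolates the critical class. Part 3 shows that sparse noise makes this class unlikely, and part 4 derives the running time. Part 5 constructs long paths for three weaker kinds of perturbation, among them the one proposed in [14].

Throughout, $\|\cdot\|$ is the maximum norm and $\mathbf 1=(1,\dots,1)^T$. $CH$ and $CC$ denote the convex and the conical hull.

## 1. The Shadow Vertex Algorithm

### 1.1 The Geometry

Consider a polyhedron $\{x\in\mathbf R^d\mid Mx\le\beta\}$ with $N$ restrictions, and the objectives $c+sw$, $0\le s\le1$. The algorithm increases $s$ and keeps an optimal vertex. When a multiplier reaches zero, an edge becomes optimal, and one pivot step moves along it. The vertices and edges that are optimal for some $s$ form the **shadow path**. In this part we assume:

$$\begin{array}{l}M\text{ and }w\text{ are fixed. The entries of }\beta\text{ and }c\\ \text{are independent, with densities at most }1/\sigma.\end{array}\tag{1.1}$$

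Then, with probability 1, the restrictions active at any point are linearly independent, and no objective $c+sw$ has an optimal face of dimension two or more. The same holds for every subsystem. So the path is uniquely determined, and the cycles of [6] cannot occur.

### 1.2 Pivot Steps Inside a Cube

The estimate of this section is of the same kind as those in [2] and [11]. We prove it in the form needed later. Call an edge **$j$-directed** if it has a direction vector $q$ with $q_j=\|q\|=1$.

**Lemma 1:** *Fix $\beta$ and a hyperplane $x_j=\alpha$. The expected number of $j$-directed edges of the shadow path whose relative interior meets this hyperplane is at most $\|w\|_1/\sigma$.*

*Proof.* Let $\pi$ delete the $j$-th coordinate. Consider any $j$-directed edge that meets the hyperplane in this way, and let $C\subset q^\perp$ be its normal cone. For $c'$ in the relative interior of $C$, the crossing point is the only maximizer of $\pi(c')^T\pi(x)$ on the section of the polyhedron with the hyperplane. Hence the cones $\pi(C)$ of different edges have disjoint interiors.

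The edge lies on the path if and only if $c=c'-sw$ with $c'\in C$ and $s\in[0,1]$. If $w^Tq=0$, this has probability 0. Otherwise $(\pi(c'),s)\mapsto c$ is a linear bijection with determinant $\pm w^Tq$. Change variables and bound the density of $c_j$ by $1/\sigma$. The probability is then at most

$$\frac{\|w\|_1}{\sigma}\int_0^1P\big(\pi(c+sw)\in\pi(C)\big)\,ds .$$

For each $s$, the integrands of the different edges sum to at most 1. $\square$

**Lemma 2:** *Let the rows of $M$ have 1-norm at most $L$, and let $L,\rho\ge1$. Under (1.1), the expected number of vertices of the shadow path in $[-\rho,\rho]^d$ is at most*

$$2+20\,dNL\rho\,\|w\|_1/\sigma^2 .$$

*Proof.* Let $F$ be the maximum of this expectation over all subsystems, and consider a subsystem attaining it. Put $\theta=\sigma/(2N)$.

Suppose a counted vertex $x$ has slack at most $\theta$ in the nonbasic restriction $i$. Then $x$ is also counted when restriction $i$ is omitted, and $\beta_i\in[M_ix,M_ix+\theta]$. The smaller system is independent of $\beta_i$. Summing over $i$, the expected number of such vertices is at most $NF\theta/\sigma=F/2$.

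Every other counted vertex, except possibly the last one, is left along an edge of length greater than $\theta/L$. This edge is $j$-directed for some $j$. Its relative interior meets a hyperplane $x_j=\alpha$, where $\alpha$ is a multiple of $\theta/L$ and $|\alpha|\le\rho+1$. There are at most $10dNL\rho/\sigma$ such hyperplanes. By lemma 1,

$$F\le F/2+1+10\,dNL\rho\,\|w\|_1/\sigma^2.\qquad\square$$

It remains to show that a cube of polynomial size contains everything needed to solve the program.

## 2. Classification of the Restriction Matrices

In this part $0<\epsilon\le1$, and all entries of $A$, $b$ and $v$ lie in $[-2,2]$.

**Definition 1:** *The matrix $A$ is*

- ***$\epsilon$-closed**, if there is no $x$ with $\|x\|=1$ and $Ax\le\epsilon\mathbf 1$;*
- ***$\epsilon$-open**, if there is no $y\ge0$ with $\|y\|=1$ and $\|A^Ty\|\le\epsilon$;*
- ***$\epsilon$-critical**, if it is neither.*

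In the first class the origin lies well inside $CH(a_1,\dots,a_m)$. In the second it lies well outside.

The program is feasible if and only if $b$ lies in $\mathcal B:=\{Ax+z\mid x\in\mathbf R^n,\ z\ge0\}$. A feasible program is bounded if and only if $v$ lies in $\mathcal K:=CC(a_1,\dots,a_m)$.

**Definition 2:** *A vector $z\in\mathbf R^d$ is **$\epsilon$-decided** for a set $C$ if the cube $z+[-\epsilon,\epsilon]^d$ is contained in $C$ or disjoint from $C$.*

**Lemma 3:** *Let $C$ be closed and convex, and let $z$ have independent entries with densities at most $1/\sigma$. Then $z$ is $\epsilon$-decided for $C$ with probability at least $1-4d\epsilon/\sigma$.*

*Proof.* Add the segments $[-\epsilon,\epsilon]e_j$ to $C$ one after the other. Step $j$ lengthens each section parallel to $e_j$ by at most $2\epsilon$, so it adds probability at most $2\epsilon/\sigma$. The same bound holds for the loss when we take Minkowski differences with these segments. The undecided vectors lie in the final sum but not in the final difference. $\square$

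**Lemma 4:** *Suppose that $A$ is not $\epsilon$-critical, that $b$ is $\epsilon$-decided for $\mathcal B$, and that $v$ is $\epsilon$-decided for $\mathcal K$. Put $\rho=30mn/\epsilon^2$.*

1. *If $X=\emptyset$, there is $y\ge3\cdot\mathbf 1$ with $A^Ty=0$, $b^Ty\le-3$ and $\|y\|_1\le\rho$.*
2. *If $X\ne\emptyset$, there is $x$ with $Ax\le b-\epsilon\mathbf 1$ and $\|x\|\le\rho$.*
3. *If the program is unbounded, there is $x$ with $Ax\le-3\cdot\mathbf 1$, $v^Tx\ge3$ and $\|x\|\le\rho$.*
4. *If $\|c\|\le3$ and $c+[-\epsilon,\epsilon]^n\subset\mathcal K$, every maximizer of $c^Tx$ on $X$ has norm at most $\rho$.*

*Proof.* **Case 1: $A$ is $\epsilon$-closed.** Then $\max_ia_i^Tx\ge\epsilon\|x\|$ for all $x$, so all points of $X$ have norm at most $2/\epsilon$. This gives (4). It gives (2) because $b$ is decided, and (3) is void.

If $X=\emptyset$, then $b+\epsilon\mathbf 1\notin\mathcal B$. By Farkas' lemma there is $y^0\ge0$ with $\|y^0\|_1=1$, $A^Ty^0=0$ and $b^Ty^0<-\epsilon$. Moreover $CH(a_1,\dots,a_m)$ contains the 1-norm ball of radius $\epsilon$. Hence $-A^T\mathbf 1=A^Ty'$ for some $y'\ge0$ with $\|y'\|_1\le2mn/\epsilon$. The vector $y=3(\mathbf 1+y')+21mn\epsilon^{-2}y^0$ proves (1).

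**Case 2: $A$ is $\epsilon$-open.** Then $\|A^Ty\|\ge\epsilon\|y\|_1/m$ for all $y\ge0$. By the minimax theorem there is $x^1$ with $Ax^1\le-3\cdot\mathbf 1$ and $\|x^1\|_1\le3m/\epsilon$. This gives (2), and (1) is void.

In (3) we separate $v$ from $\mathcal K+[-\epsilon,\epsilon]^n$. We obtain $q$ with $\|q\|_1=1$, $Aq\le0$ and $v^Tq\ge\epsilon$. Take $x=x^1+9m\epsilon^{-2}q$.

In (4) write $c\pm\epsilon e_j=A^Ty$ with $y\ge0$. Then $\|y\|\le4/\epsilon$, and a maximizer $x$ satisfies

$$\pm\epsilon x_j\le b^Ty-c^Tx\le b^Ty-c^Tx^1\le17m/\epsilon.\qquad\square$$

## 3. Examination of the Critical Class under Sparse Noise

We shall attach a zero-sum game to a row and a column of $A$, and show that its value is unlikely to be almost zero. The first lemma is a quantitative form of strict complementarity (compare Goldman and Tucker [10]). It contains no randomness.

Let $A$ have entries in $[-2,2]$. For $x\in[-1,1]^{n-1}$ and $y\in[0,1]^{m-1}$ put

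$$A=\begin{pmatrix}B&c\\ r^T&\alpha\end{pmatrix},\qquad \Psi(x,y)=\alpha+r^Tx+y^T(c+Bx).$$

Define $f(x)=\max_y\Psi(x,y)$ and $h(y)=\min_x\Psi(x,y)$. The value of the game is $\phi=\min f=\max h$.

**Lemma 5:** *Let $0<\epsilon\le1$, $\nu=\lfloor n/3\rfloor$ and $\tau=\sqrt\epsilon/(4n)$. At least one of the following holds.*

- *Some $x$ with $f(x)\le\phi+m\epsilon$ has $\nu$ entries of absolute value at least $\tau$.*
- *Some $y$ with $h(y)\ge\phi-m\epsilon$ has $\nu$ entries of value at least $\tau$.*

*Proof.* Let $\psi$ be a convex function with $\psi'(z)=1$ for $z\ge-\epsilon$ and $\psi'(z)=\epsilon/|z|$ for $z<-\epsilon$. Let $x^*$ minimize $r^Tx+\sum_l\psi(c_l+B_lx)$ on $[-1,1]^{n-1}$. Put $z=c+Bx^*$ and $y_l^*=\psi'(z_l)$.

The first-order condition says that $x^*$ minimizes $\Psi(\cdot,y^*)$. Therefore

$$f(x^*)-h(y^*)=\sum_l\big(\max(z_l,0)-y_l^*z_l\big)\le m\epsilon .$$

So $f(x^*)\le\phi+m\epsilon$ and $h(y^*)\ge\phi-m\epsilon$. We are done unless both

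$$I=\{l\mid y_l^*\ge\sqrt\epsilon\}\quad\text{and}\quad J=\{j\mid |x_j^*|\ge\tau\}$$

have at most $\nu-1$ elements. In that case let $q$ be a vertex of the polytope

$$\{q\in[-2\tau,2\tau]^{n-1}\mid r^Tq=0,\ \ B_lq=0\ (l\in I),\ \ q_j=0\ (j\in J)\}.$$

There are at most $2\nu-1$ equations. Hence at least $n-2\nu\ge\nu$ entries of $q$ equal $\pm2\tau$. In these entries $|x_j^*+q_j|\ge\tau$. The point $x^*+q$ lies in the cube, because $3\tau\le1$.

For $l\notin I$ we have $z_l<-\sqrt\epsilon$ and $|B_lq|\le4n\tau=\sqrt\epsilon$. These rows contribute to $f$ neither at $x^*$ nor at $x^*+q$. Thus $f(x^*+q)=f(x^*)$. $\square$

The vector supplied by lemma 5 depends on the noise. It might therefore be small in exactly those positions where noise occurs. The next lemma shows that this is unlikely. Its counting step resembles Ta-Shma's proof of the isolation lemma [15].

**Lemma 6:** *Let $Z\subset[-1,1]^D$ be compact, let $F:Z\to\mathbf R$ be continuous, let $\eta,\tau>0$, and let $\nu\ge1$ be an integer. Let $g\in\mathbf R^D$ have independent entries distributed like $\chi_{ij}\gamma_{ij}$. Let $E$ be the event that*

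- *$F(x)+g^Tx\ge-\eta$ for all $x\in Z$, and*
- *some $x\in Z$ with $F(x)+g^Tx\le2\eta$ has $\nu$ entries of absolute value at least $\tau$.*

*Then*

$$P(E)\le(1+p/4)^{-\nu}+\frac{48D^2\eta}{\sigma^2\tau}.$$

*Proof.* We may assume that the last term is less than 1, so that $3\eta<\sigma\tau/8$. Put $\tau_0=\sigma\tau/(8D)$. Call a point $x$ as in the second condition a witness.

**Step 1.** Let $E_1\subset E$ be the event that $g_j\ne0$ and $|x_j|\ge\tau_0$ for some $j$ and some witness $x$. Fix $j$ and the other entries of $g$. Suppose that two values $s>s'$ of $g_j$ both lead to $E$ with a witness satisfying $x_j\ge\tau_0$. Inserting the witness for $s$ into the first condition for $s'$ gives

$$-\eta\le2\eta-(s-s')\tau_0 .$$

So these values lie in an interval of length $3\eta/\tau_0$. The case $x_j\le-\tau_0$ is symmetric. Hence

$$P(E_1)\le2D\cdot\frac{3\eta}{\tau_0\sigma}=\frac{48D^2\eta}{\sigma^2\tau}.$$

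**Step 2.** Let $S=E\setminus E_1$. For each $g\in S$ choose a set $V(g)$ of $\nu$ positions and signs $\omega_j(g)$ such that some witness has $\omega_j(g)x_j\ge\tau$ for all $j\in V(g)$. There are finitely many possible choices, and we take the first in a fixed order. Note that $g$ vanishes on $V(g)$.

For $U\subset\{1,\dots,D\}$ let $S_U$ consist of all vectors $g+\tilde g$ with

$$g\in S,\qquad U\subset V(g),\qquad \tilde g_j=0\ \ (j\notin U),\qquad \omega_j(g)\tilde g_j\le-\sigma/4\ \ (j\in U).$$

By symmetry and the density bound, $P(\gamma\ge\sigma/4)\ge1/4$. Conditioning on the entries outside $U$ therefore gives

$$P(S_U)\ge(p/4)^{|U|}\,P\big(g\in S,\ U\subset V(g)\big). \tag{3.1}$$

We claim that the sets $S_U$ are pairwise disjoint. Suppose that $g+\tilde g=g'+\tilde g'$ lies in $S_U\cap S_{U'}$, where without loss of generality $U\setminus U'\ne\emptyset$. Then $g'-g$ equals $\tilde g$ on $U\setminus U'$, equals $-g$ on $U'\setminus U$, and vanishes elsewhere.

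Let $x$ be a witness belonging to the choice made for $g$. Each position of $U\setminus U'$ contributes at most $-\sigma\tau/4$ to $(g'-g)^Tx$. Each position of $U'\setminus U$ contributes at most $\tau_0$, because $g\notin E_1$. Thus

$$F(x)+g'^Tx\le2\eta-\sigma\tau/4+D\tau_0=2\eta-\sigma\tau/8<-\eta .$$

This contradicts $g'\in E$ and proves the claim.

Summing (3.1) over all $U$ yields $1\ge(1+p/4)^\nu P(S)$. $\square$

**Theorem 1:** *In the model (0.1), for $0<\epsilon\le1$,*

$$P(A\text{ is }\epsilon\text{-critical})\le4mn\,e^{-k/25}+800\,m^4n^2\sigma^{-2}\sqrt\epsilon .$$

*Proof.* If $A$ is critical, both vectors of definition 1 exist. Some entry $y_i$ equals 1, and some entry $x_j$ equals $\pm1$. There are $2mn$ choices of $i$, $j$ and the sign. Permutations and sign changes of columns preserve the model, as do permutations of rows. So it suffices to treat $y_m=x_n=1$.

The remaining entries of the two vectors are admissible strategies in the game. They show that $-n\epsilon\le\phi\le m\epsilon$. Put $\eta=m\epsilon$, so that $|\phi|\le\eta$.

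Suppose the first alternative of lemma 5 holds. Let $g$ be the noise in $r$, and condition on all other data. Then $f(x)=F(x)+g^Tx$ with $F$ independent of $g$, and the event $E$ of lemma 6 occurs.

For the second alternative, let $-g$ be the noise in $c$, and again condition on everything else. Then $-h(y)=F(y)+g^Ty$ with $F$ independent of $g$, and $E$ occurs with $Z=[0,1]^{m-1}$.

In both cases $D\le m$. Also $1+p/4\ge e^{p/5}$ and $\nu\ge n/5$. The total probability is therefore at most

$$4mn\left(e^{-k/25}+\frac{48m^2\cdot m\epsilon\cdot4n}{\sigma^2\sqrt\epsilon}\right).\qquad\square$$

## 4. The Number of Pivot Steps

In this part we assume the model (0.1) with

$$0<\delta<1,\qquad k\ge25\ln(16mn/\delta). \tag{4.1}$$

Put $\epsilon=\big(\delta\sigma^2/(3200m^4n^2)\big)^2$ and $\rho=30mn/\epsilon^2$. Let the start vector $u$ be uniform in $[1,3]^n$ and independent of the data.

By theorem 1, $A$ is $\epsilon$-critical with probability at most $\delta/2$. Conditioning on $A$ and applying lemma 3 three times, we see that the following holds with probability at least $1-3\delta/4$:

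$$\begin{array}{l}A\text{ is not }\epsilon\text{-critical},\ b\text{ is }\epsilon\text{-decided for }\mathcal B,\\ \text{and }u,v\text{ are }\epsilon\text{-decided for }\mathcal K.\end{array}\tag{4.2}$$

**Theorem 2:** *There is an absolute constant $C$ such that under (0.1) and (4.1) the following holds with probability at least $1-\delta$. If $u$ and $v$ both attain their maxima on $X$, the shadow path on $X$ from $u$ to $v$ has at most $(m/(\sigma\delta))^C$ vertices.*

*Proof.* Assume (4.2), and let $u,v\in\mathcal K$. The $\epsilon$-cubes around $u$ and $v$ then lie in $\mathcal K$. By convexity so does the cube around every point between them. By lemma 4 (4), the whole path lies in $[-\rho,\rho]^n$.

Up to positive factors, the objectives on the path are $u+sv$ and $v+su$ with $0\le s\le1$. Apply lemma 2 to the first family given $(A,v)$, and to the second given $(A,u)$. The expected number of their optimal vertices in the cube is $O(mn^3\rho/\sigma^2)$. Markov's inequality with failure probability $\delta/4$ finishes the proof. $\square$

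A complete algorithm must also find a start vertex and recognize infeasible and unbounded programs. One subroutine serves all three purposes.

**Search with radius $R$.** Let $Mx\le\beta$ be a system in $d\le m$ variables whose rows have 1-norm at most $2m$. Let $\|\beta\|\le2$ and $R\ge2m$. Draw $\xi_0,\xi_j^\pm$ from $[1,2]$ and $(u,u_0)$ from $[1,3]^{d+1}$, uniformly and independently. Consider

$$Mx-t\mathbf 1\le\beta,\qquad -R\xi_j^-\le x_j\le R\xi_j^+\ \ (j\le d),\qquad t\le3R^2\xi_0 .$$

The corner $(R\xi^+,3R^2\xi_0)$ is feasible and maximizes $u^Tx+u_0t$. Starting there, follow the shadow path for $u^Tx+(u_0-s)t$, $0\le s\le10R^3$.

The search **succeeds**, and stops, if the path reaches $t=0$. The point reached is a vertex of the system $Mx\le\beta$ together with the bounds on $x$, and it maximizes $u^Tx$ there.

**Lemma 7:** *If some $x^0$ satisfies $\|x^0\|\le R$ and $Mx^0\le\beta-\mathbf 1/R$, the search succeeds.*

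*Proof.* The variable $t$ decreases along the path and $x$ is bounded, so an unbounded edge reaches $t=0$. If the search fails, a point $(x,t)$ with $t>0$ is therefore optimal for $s=10R^3$. Comparison with the feasible point $(x^0,-1/R)$ gives

$$(10R^3-3)/R\le u^T(x-x^0)\le9dR\le9R^2,$$

which is false. $\square$

**The algorithm.** Let the columns of $W$ form an orthonormal basis of $\ker A^T$. For $R=2m,4m,8m,\dots$ perform the following round, with fresh $\zeta\in[1,2]^m$ and $\zeta_0\in[1,2]$ drawn uniformly.

1. If $\ker A^T\ne\{0\}$, search the system $-Wz\le-\zeta$, $b^TWz\le-\zeta_0$. On success, report "infeasible".
2. Search $Ax\le b$. On failure, go to the next round.
3. Keeping the bounds on $x$, follow the shadow path from $u$ to $v$. If no bound is active at the final vertex, report it as optimal.
4. Search $Ax\le-\zeta$, $-v^Tx\le-\zeta_0$. On success, report "unbounded".

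Every answer is correct. In step 1, $Wz$ is a Farkas certificate. In step 3 we have an optimal basis of the original program. In step 4 we have a feasible point and an improving ray.

**Theorem 3:** *There is an absolute constant $C$ such that under (0.1) and (4.1), with probability at least $1-\delta$, the algorithm stops after at most $(m/(\sigma\delta))^C$ pivot steps.*

*Proof.* Assume the conditions on $A$, $b$ and $v$ in (4.2), and consider the first round with $R>\rho$. We use lemmas 4 and 7.

- If $X=\emptyset$, step 1 succeeds, by (1) with $z=W^Ty$.
- If $X\ne\emptyset$, step 2 succeeds, by (2).
- If an optimum exists, all optimal points have norm less than $R$, by (4). So step 3 reports one.
- If the program is unbounded, step 4 succeeds, by (3).

Hence only rounds with $R\le2\rho$ are performed.

We count the vertices of all paths belonging to these rounds, whether they are run or not. Given its matrix, each search satisfies (1.1). Its right sides are either $b$ or fresh random numbers, and its start vector is fresh. Its vertices have norm at most $6R^2$, and $\|w\|_1=10R^3$. Lemma 2 bounds their expected number by $O(m^3R^5/\sigma^2)$. Step 3 is treated as in theorem 2 and contributes $O(m^4R/\sigma^2)$.

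The total expectation is $O(m^4\rho^5/\sigma^2)$. Apply Markov's inequality with failure probability $\delta/4$. $\square$

**Remarks:**

1. Outside the event (4.2) the rounds need not end. Alternating them with the steps of any finite simplex variant guarantees termination and at most doubles the count.
2. Theorems 2 and 3 also hold for Gaussian noise of standard deviation $\sigma\le1$, with probability $1-2\delta$. Except with probability $\delta$, all $\gamma$'s are at most $\Lambda=\sqrt{2\ln(6mn/\delta)}$ in absolute value. Condition on this and divide the data by $\Lambda$. This gives (0.1) with $\sigma/\Lambda$ in place of $\sigma$.

## 5. Construction of Long Paths

Two of our examples use a Klee–Minty cube. Gärtner, Helbling, Ota and Takahashi [9] showed that such sparse cubes have exponential shadows. Black [4] used linear distortions to defeat whole families of start vectors. We need a version that tolerates errors.

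Let $r\ge2$ and $t_l\ge98t_{l+1}>0$. Consider the $2r$ restrictions

$$\pm4x_l+100x_{l+1}\le t_l,\qquad l=1,\dots,r, \tag{5.1}$$

where the term $100x_{l+1}$ is absent for $l=r$.

**Lemma 8:** *Change each nonzero coefficient of (5.1) by at most $0.01$, and each right side $t_l$ by at most $t_l/50$. Let $\|v-(0,2,\dots,2)^T\|\le0.01$, $\|u\|\le3.1$ and $|u_1|\ge0.9$. For every $\omega\in\{\pm1\}^r$ with $\omega_1=\operatorname{sgn}u_1$, the restrictions with signs $\omega_l$ form a basis with these properties.*

1. *Its vertex satisfies $|x_l|\le0.4t_l$, and the other restriction of level $l$ has slack at least $t_l/2$.*
2. *For some $\lambda\in(0,0.3)$, the objective $v+\lambda u$ has multipliers in $[0.008,0.04]$ with respect to it.*

*Proof.* Primes denote changed numbers. We use downward induction on $l$. If $|x_{l+1}|\le0.4t_{l+1}$, then $t_l'-100'x_{l+1}\in[0.57t_l,1.43t_l]$ for both restrictions of level $l$. Hence $0<\omega_lx_l\le0.4t_l$, and (1) follows.

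For $0\le\lambda\le0.3$, the entries $c_2,\dots,c_r$ of $c=v+\lambda u$ lie in $[1,3]$. Put $y_r=0.02$ and solve the dual equations

$$100'y_l+4'\omega_{l+1}y_{l+1}=c_{l+1},\qquad l=r-1,\dots,1.$$

By induction $y_l\in[0.008,0.04]$, and $y_l$ is continuous in $\lambda$. The remaining dual equation is $4'y_1=\omega_1c_1$. Its left side stays in $[0.03,0.17]$. Its right side moves from at most $0.01$ to at least $0.26$. So it holds for some $\lambda$. $\square$

We also use a theorem of Amenta and Ziegler [1]: for every fixed $r\ge2$ there are $r$-dimensional polytopes with at most $n$ facets that have a planar projection with $\Omega(n^{\lfloor r/2\rfloor})$ vertices.

**Theorem 4:** *In each of the following situations there are data in $[-1,1]$, with $n\le m\le4n$, such that with the stated probability $X$ is a polytope and, for every $u\in[1,3]^n$, the shadow path from $u$ to $v$ has at least the stated number of vertices. In (b) and (c), $\gamma$ is uniform on $[-n^{-2},n^{-2}]$ and $n\to\infty$.*

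- *(a) Let $n\ge4$ be even. Change the nonzero entries of $\bar A$ and all entries of $\bar b,\bar v$ arbitrarily by at most $10^{-4}$. Then the path always has $2^{n/2-1}$ vertices.*
- *(b) Use (0.1) with $2\le k\le n^{1/4}$, but leave $b=\bar b$. With probability $1-o(1)$ the path has $n^{\Omega(\log n/\log k)}$ vertices.*
- *(c) Use (0.1) with $k=o(\log n)$, and fix an integer $C\ge1$. With probability $n^{-o(1)}$ the path has $n^C$ vertices.*

*Proof.* **(a)** We multiply all data by 100, so that the changes are at most $0.01$. Let $r=n/2$. Regard the $t_l$ in (5.1) as variables, and add the restrictions

$$t_l-100t_{l+1}\le0\quad(l<r),\qquad t_r\le100 .$$

Let $\bar v$ be 0 at $x_1$ and 2 at all other variables. The new restrictions bound $t$ from above. Downward induction then bounds $x_l$ on both sides and $t_l$ from below. So $X$ is a polytope.

When the new restrictions are active, $t_r\ge98$ and $t_l\ge98t_{l+1}$. Lemma 8 applies and gives $2^{r-1}$ different vertices. The dual equation of $t_l$ reads

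$$1'\mu_l=c_{t_l}+1'y_l+100'\mu_{l-1},\qquad \mu_0=0,$$

where $\mu_l$ is the multiplier of the $l$-th new restriction. Thus all multipliers are positive, and each of these vertices is the only maximizer of some $v+\lambda u$.

**(b)** Put $\ell=\lfloor\ln n/(2\ln k)\rfloor$ and $r=\lfloor(\ell/6)\log_{10}n\rfloor$. The variables are $x\in\mathbf R^r$ and $z\in\mathbf R^{n-r}$. Take the restrictions (5.1) with constants $t_l=100^{1-l}$, divided by 100. Add $z\le0$ and the bounds $\pm1$ on all variables. The perturbed bounds still make $X$ bounded. Let $\bar v=(0,1,\dots,1)^T$.

Let $(G_{11},G_{12})$ be the noise in the cube rows and $(G_{21},G_{22})$ the noise in the rows $z\le0$. Substitute $z'=G_{21}x+(I+G_{22})z$. On the face $z'=0$, the matrix of (5.1) is changed by

$$E=100\Big(G_{11}-\sum_{i\ge0}(-1)^iG_{12}G_{22}^iG_{21}\Big).$$

A product of $i$ factors here has entries at most $n^{-i}$. It vanishes unless a simple path of at most $i$ perturbed entries leads from a cube row through $z$-variables to an $x$-column. The expected number of such paths with at most $\ell$ entries is at most

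$$\sum_{i\le\ell}2r^2k^i/n\le4r^2/\sqrt n=o(1).$$

So with probability $1-o(1)$, all entries of $E$ are at most $n^{-\ell}\le10^{-6r}$.

The substitution changes $u$ and $v$ by $O(1/n)$. Apply lemma 8 to the unchanged system (5.1), with the $x$-parts of the new $u$ and $2v$. The inverses of its basis matrices have entries at most $25^r$. Adding $E$ therefore changes the vertices, slacks and multipliers by $O(r^2\,25^r10^{-6r})=o(100^{-r})$. All slacks and multipliers stay positive.

The multipliers of $z'\le0$ are at least $1-O(1/n)$. The bounds $\pm1$ are inactive, since $\|x\|\le0.4+o(1)$ and $\|z\|=O(1/n)$. We obtain $2^{r-1}$ vertices on the path.

**(c)** Put $r=2C+2$. By [1] there is a polytope $P=\{z\in\mathbf R^r\mid Hz\le\mathbf 1\}$ with at most $n$ facets whose projection $\Pi$ onto $(z_1,z_2)$ has at least $3n^C$ vertices. After reflecting and scaling $z_2$, we may assume that $n^C$ of them are the unique maximizers on $\Pi$ of objectives $\theta_iz_1+z_2$ with $|\theta_i|\le1/4$.

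Use the variables $z$, $t\in\mathbf R$ and $w\in\mathbf R^{n-r-1}$, with the restrictions

$$\kappa(Hz-t\mathbf 1)\le0,\qquad \eta t\le1,\qquad \pm w_j\le1 .$$

Here $\kappa>0$ brings the entries into $[-1,1]$, and $\eta>0$ is small. Let $\bar v$ be $-1$ at $z_1$, $1$ at $t$, and 0 elsewhere.

With probability $(1-k/n)^{O(n)}=n^{-o(1)}$, the matrix has no noise in the columns of $z$ and $t$, nor in the row $\eta t\le1$. Let $b_0$ be the perturbed right side of this row. Then $\|w\|\le3$ on $X$, and $w=0$ satisfies the last group of restrictions. The noise changes $Hz\le t\mathbf 1$ only by additive terms $O(1/\kappa)$.

Now first shrink $P$ in the coordinates $3,\dots,r$, and then choose $\eta$ small. This makes $\eta X$ as close as we like, in Hausdorff distance and uniformly in the noise, to the pyramid

$$\{(z_1,z_2)\in t\Pi,\quad 0\le t\le b_0,\quad\text{all other coordinates }0\}.$$

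For each $i$ there is $\lambda\in[1/4,5]$ such that $c=v+\lambda u$ has $c_1=\theta_ic_2$. This objective satisfies $c_2\ge1/5$, $c_t\ge1/2$ and $\|c\|\le17$. On the compact set of all such objectives, the $i$-th chosen vertex of the base $t=b_0$ is the only maximizer on the pyramid. If the approximation is close enough, the maximizers on $\eta X$ for different $i$ are therefore different. $\square$

**Remark:** Part (c) shows that theorem 2 with $\delta=1/n$ fails for $k=o(\log n)$. The proofs of (a) and (b) work for every $u\ne0$ with $|u_1|\ge\|u\|/3$. For any fixed distribution of nonzero start vectors, this has probability at least $1/n$ after a suitable renumbering of the variables.

## Conclusion

A program need not be brought into general position to make the shadow vertex algorithm fast. If the right side and the objective are disturbed, then logarithmically many disturbed entries per row give a polynomial number of steps with high probability. For $m$ polynomial in $n$ and failure probability $1/n$, this order is the smallest that bounds the shadow path. At this sparsity the noise in the right side cannot be omitted, and the random positions cannot be replaced by the existing nonzero pattern. Whether the expected number of steps is polynomial as well remains open, as does the true degree of the polynomial.
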